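# Cross-Validation and Forecasting When the Factors Include the Forecast Origin

Claude

*Autonomous unpublished manuscript*

**Abstract**

A principal component forecast can be computed with or without the latest observation of the predictors in the panel from which the components are extracted. We ask whether this one observation matters, and which of the two forecasts generalized cross-validation (GCV) evaluates. The data are i.i.d. Gaussian, with any covariance matrix and any number of predictors. We show that GCV evaluates the forecast that includes the latest observation. Suppose that the signal-to-noise ratio is bounded and that the degrees of freedom are at most a fixed fraction, below one, of the sample size $T$. Then GCV attains the smallest out-of-sample excess risk of this forecast, with leading constant one, whenever that risk is of larger order than $(\log T)^3/T$. The same is true for Landweber Fridman regularization. Moreover, up to a constant factor and a remainder of order $(\log T)^3/T$, the GCV-tuned principal component forecast is never worse than any monotone spectral regression tuned without looking at the realized target variable. It can be better than all of them by a factor of order $T/(\log T)^3$.

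Keywords: Forecasting, principal components, diffusion indexes, generalized cross-validation, regularization, weak factors.

J.E.L. Codes: C38, C52, C53.

## 1 Introduction

This paper compares two ways of turning a regularized regression into a forecast. A forecaster observes $(x_t,y_t)$, $t=1,\dots,T$, together with the $N$ predictors $x_{T+1}$, and wants to forecast $y_{T+1}$. The *plug-in* forecast multiplies $x_{T+1}$ by a coefficient estimated on the first $T$ observations. The *full-panel* forecast, as in Stock and Watson (2002), extracts components from $x_1,\dots,x_{T+1}$, runs the regression on the first $T$ dates, and evaluates it at the last date.

Carrasco and Rossi (2016, Section 5.2) use the second construction for principal components (PC) and the first for Ridge. They tune both by generalized cross-validation (GCV), whose optimality they establish for the *in-sample* loss in an ill-posed model. This raises two questions. Which forecast does GCV evaluate out of sample? And which forecast is better?

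We answer both for i.i.d. Gaussian data. We need no factor structure, no gap between eigenvalues, no source condition and no restriction on $N$.

First, every spectral regularization has a full-panel version, and GCV measures the risk of that version. Among continuous filters that shrink every component only partially, the two versions coincide only for Ridge. For PC, the usual regression formulas for the forecast variance and the prediction interval are exact, although the factors are estimated.

Second, minimizing GCV is asymptotically optimal for the out-of-sample *excess* risk of the full-panel forecast. This requires a bounded signal-to-noise ratio, degrees of freedom bounded away from $T$ in proportion, and an optimal risk of larger order than $(\log T)^3/T$.

Third, the out-of-sample excess risk of every monotone spectral regression is at least $1/23$ of the best in-sample risk of PC. The tuning of the regression may depend on the true parameters and on the sample eigenvalues, but not on $y$. Under a bounded signal-to-noise ratio, the GCV-tuned full-panel PC forecast therefore matches all these regressions, up to a constant factor and a remainder of order $(\log T)^3/T$. In a weak factor model it is consistent while none of them is.

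Our paper is related to three strands of the literature. The first compares regularization methods. Dhillon et al. (2013) show that PC dominates Ridge in sample, up to a constant. Kim et al. (2026) show that, with Gaussian predictors and a bounded signal-to-noise ratio, optimally tuned plug-in PC dominates all monotone plug-in filters out of sample, so that it is admissible within that class. They allow more general errors than we do. We show that plug-in PC is itself dominated, sometimes by a factor of order $T$, and that a feasible tuning rule suffices up to the remainder above.

The second strand studies GCV as an estimator of out-of-sample risk. Breiman and Freedman (1983) and Leeb (2008) treat criteria of this type for regressions on observed Gaussian variables. For Ridge with $N$ proportional to $T$, see Patil et al. (2021) and Stark and Dörnemann (2026). Patil, Wu and Tibshirani (2024) show that GCV is inconsistent for gradient descent, that is, for plug-in Landweber Fridman (LF). They, and Lu, Goodhill and Hu (2026), turn to leave-one-out criteria instead. We identify the forecast for which GCV is correct. Our results cover the discontinuous PC filter, and they remain informative when the excess risk is far below $T^{-1/2}$.

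The third strand concerns weak factors. Lee, Zou and Wright (2010) show that out-of-sample principal component scores are shrunk toward zero. Giglio, Xiu and Zhang (2023) distinguish the two PC forecasts in a weak one-factor model, where the Stock–Watson forecast can be consistent when the plug-in forecast is not. They caution that this depends on homoskedastic, serially uncorrelated errors. Our Proposition 5 is a finite-sample version of their observation. Boot and Keijsers (2025, Section 2.1) remark that available bounds give a *slower* rate when the forecast origin is included. Our comparison holds for every covariance matrix.

Section 2 defines the forecasts, Section 3 studies their risks, and Section 4 treats the selection of the tuning parameter. Section 5 concludes. Proofs are in the Appendix.

## 2 Forecasting Methods

The model is

$$y_t=x_t'\delta+\varepsilon_t,\qquad t=1,\dots,n,\qquad n=T+1.$$

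Let $X$ and $y$ stack the first $T$ observations, and let $X_+$ and $y_+$ stack all $n$. Set $K=XX'/T$ and $K_+=X_+X_+'/T$. The positive eigenvalues of $K$ are $\kappa_1\ge\dots\ge\kappa_p$, with orthonormal eigenvectors $f_i$. The eigenvalues of $K_+$ are $\lambda_1\ge\dots\ge\lambda_n\ge0$.

A *filter* $q$ assigns a weight in $[0,1]$ to each eigenvalue, with $q(0)=0$. It is *monotone* if it is nondecreasing on the spectrum. The leading examples are:

1) **Ridge:** $q(\lambda)=\lambda/(\lambda+\alpha)$ with $\alpha>0$.

2) **LF:** $q(\lambda)=1-(1-d\lambda)^{1/\alpha}$, where $1/\alpha$ is a positive integer and $1/d$ exceeds the largest eigenvalue.

3) **PC:** $q=1$ on the $k$ largest eigenvalues and $q=0$ on the others.

The **plug-in forecast** is

$$\hat y^P_q=x_n'\hat\delta,\qquad \hat\delta=\frac1T\sum_{i=1}^p\frac{q(\kappa_i)}{\kappa_i}X'f_if_i'y .$$

Here the filter may depend on the data, but only through $\kappa_1,\dots,\kappa_p$.

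The **full-panel forecast** is the value of $y_n$ whose residual is zero when the filter is applied to all $n$ observations. Partition $R=I_n-q(K_+)$ so that $R_{11}$ is $(T\times T)$ and $R_{22}>0$ is a scalar. Then

$$\hat y^F_q=-R_{21}y/R_{22}.$$

Here the filter may depend on the data through $X_+'X_+$. Imputing an observation by its own fit is the device behind the leave-one-out lemma of Craven and Wahba (1979). It is also a form of transductive regression (Chapelle, Vapnik and Weston, 2000).

After this imputation, the fitted values at the first $T$ dates are $My$, where $M=I_T-R_{11}+R_{12}R_{21}/R_{22}$. The GCV criterion is

$$\mathrm{GCV}=\frac{T^{-1}\|y-My\|^2}{(1-T^{-1}\mathrm{tr}\,M)^2}.\tag{1}$$

It does not involve $y_n$.

For PC, write the $(n\times k)$ matrix of leading eigenvectors of $K_+$ as $(\hat F',\hat F_n)'$. The full-panel forecast minimizes $y_+'Ry_+$ over $y_n$. Hence it equals

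$$\hat y^F_k=\hat F_n'(\hat F'\hat F)^{-1}\hat F'y,$$

which is the Stock–Watson forecast. The matrix $M$ is then the projection on the columns of $\hat F$, and $\mathrm{tr}\,M=k$.

**Proposition 1.** *Let $N\ge2$, and let $q$ be a fixed filter that is continuous with $0<q<1$ on $(0,\infty)$. Then $\hat y^F_q=\hat y_q^P$ for all data if and only if $q$ is a Ridge filter.*

## 3 Out-of-Sample Risk

**Assumption 1.** The $x_t$ are i.i.d. $\mathcal N(0,\Sigma)$. The $\varepsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma^2>0$, and are independent of the predictors.

This covers any centered i.i.d. Gaussian factor model, whatever the number and strength of the factors, with $x_t'\delta$ the projection of $y_t$ on $x_t$. It rules out serial dependence.

The excess risk of a forecast is

$$\mathcal R(\hat y)=E(y_n-\hat y)^2-\sigma^2=E(\hat y-x_n'\delta)^2.$$

Throughout, $C_0\ge2$ is fixed. The constants $C$ and $T_0$, and those implicit in $O(\cdot)$, depend only on $C_0$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

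Let $\mu=X_+\delta$, with coordinates $\mu_j$ in an orthonormal eigenbasis of $K_+$. Define

$$\mathcal B_k=\frac1nE\sum_{j>k}\mu_j^2,\qquad 
\mathcal I=\frac1nE\min_{0\le k\le n}\Big(\sum_{j>k}\mu_j^2+\sigma^2k\Big).$$

These are the in-sample squared bias of PC and its best in-sample risk.

### 3.1 What GCV Measures

**Proposition 2.** *Let Assumption 1 hold, and let $k\le\min(\mathrm{rank}\,\Sigma,T-2)$ be nonrandom. Let $\mathrm{RSS}_k$ be the residual sum of squares of $y$ on $\hat F$. Then*

$$\frac{y_n-\hat y_k^F}{\sqrt{\frac{\mathrm{RSS}_k}{T-k}\big(1+\hat F_n'(\hat F'\hat F)^{-1}\hat F_n\big)}}\sim t_{T-k},\qquad 
E(y_n-\hat y^F_k)^2=\frac{(T-1)\,E\,\mathrm{RSS}_k}{(T-k)(T-k-1)},$$

*and*

$$\mathcal R(\hat y_k^F)=\frac{T^2-1}{(T-k)^2-1}\,\mathcal B_k+\frac{\sigma^2k}{T-k-1}.\tag{2}$$

The first two statements are the classical ones for $k$ *observed* Gaussian regressors. They are unconditional, and they need no correction for estimating the factors. They rest on the same invariance as the exact principal component tests of Läuter, Glimm and Kropf (1998).

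For a general filter, let $r_j=1-q(\lambda_j)$. We impose

$$0<\max_j r_j\le \frac{C_0}{n}\sum_jr_j.\tag{3}$$

This holds whenever the degrees of freedom satisfy $\mathrm{tr}\,q(K_+)\le(1-1/C_0)n$. Define

$$A=\frac{nR}{\mathrm{tr}\,R},\qquad B=I_n-A,\qquad \rho=\|A\mu\|^2+\sigma^2\|B\|_F^2 .$$

The ordinary GCV statistic on $n$ complete observations is $\|Ay_+\|^2/n$. Since $\mathrm{tr}\,B=0$, its mean given $X_+$ is $\sigma^2+\rho/n$. Note that $\rho$ depends on the data only through $X_+'X_+$.

**Proposition 3.** *Under Assumption 1, for $T\ge T_0$ and any monotone filter satisfying (3),*

$$E\big[(\hat y_q^F-x_n'\delta)^2\mid X_+'X_+\big]=\big(1+O(T^{-1})\big)\frac{\rho}{n}.$$

**Remark.** The vector $By_+$ is the "nil-trace" estimator that Li (1985) introduced to analyze GCV, and $\rho/n$ is its in-sample risk. Proposition 3 shows that this is also, to first order, the out-of-sample excess risk of the full-panel forecast.

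### 3.2 Comparing the Two Forecasts

**Proposition 4.** *Let Assumption 1 hold.*

*(i) For nonrandom $k\le\min(\mathrm{rank}\,\Sigma,T-2)$, plug-in PC satisfies $\mathcal R(\hat y_k^P)\ge\mathcal B_k$. Consequently,*

$$\mathcal R(\hat y_k^F)\le\frac{T^2-1}{(T-k)^2-1}\,\mathcal R(\hat y_k^P)+\frac{\sigma^2k}{T-k-1}.$$

*(ii) For every monotone filter, $\mathcal R(\hat y_q^P)\ge\mathcal I/23$. The same bound holds for $\hat y_q^F$ whenever $R\neq0$ almost surely.*

By part (i), including the forecast origin costs at most a factor $1+O(k/T)$ and a term $O(\sigma^2k/T)$ when $k\le T/2$. Excluding it can cost much more.

**Proposition 5.** *Let $x_t=\Lambda F_t+\xi_t$ and $y_t=F_t+v_t$, where $F_t$ is a scalar and $(F_t,\xi_t',v_t)'$ is i.i.d. standard normal. Let $\ell=\Lambda'\Lambda>0$, $T\ge3$ and $N\ge T+3$. Then full-panel PC with one component satisfies*

$$\mathcal R(\hat y_1^F)\le \frac CT\Big(1+\frac N{\ell^2}\Big),$$

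*whereas every filter, monotone or not, satisfies*

$$\mathcal R(\hat y_q^P)\ge\frac{\ell}{1+\ell}\Big(1-\frac{(1+\ell)T}{N-T-2}\Big)_+^2 .$$

**Remark.** Take $\ell=\sqrt N$, $T\to\infty$ and $N/T^2\to\infty$. The full-panel risk is then $O(1/T)$. Every plug-in risk is at least $1-o(1)$, which is the limiting risk of forecasting by zero.

## 4 Data-driven Selection of the Tuning Parameter

### 4.1 Criterion

Let $\{q_\alpha:\alpha\in\mathcal A\}$ be a finite or infinite family of monotone filters. The family may depend on the eigenvalues of $K_+$. Let $\hat\alpha$ be a measurable minimizer of (1) over $\mathcal A$.

**Assumption 2.** $\delta'\Sigma\delta\le C_0\sigma^2$.

**Assumption 3.** (i) Every $q_\alpha$ satisfies (3). (ii) Any two elements of $\mathcal A$ can be labeled $\alpha$ and $\beta$ so that $r_i(\beta)r_j(\alpha)\ge r_i(\alpha)r_j(\beta)$ for all $i<j$.

Assumption 2 bounds the population $R^2$ away from one.

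Assumption 3(ii) holds for PC, for LF with a common step $d$, and for Ridge. In each case $\beta$ is the more heavily regularized of the two. For PC this is immediate from $r_j=1\{j>k\}$. For LF and Ridge, the ratio $r(\beta)/r(\alpha)$ is proportional to $(1-d\lambda)^{1/\beta-1/\alpha}$ and to $(\lambda+\alpha)/(\lambda+\beta)$ respectively, and both increase with $\lambda$.

### 4.2 Optimality of the Selection

Let $\mathcal R^*$ be the infimum of $\mathcal R(\hat y^F_{\tilde\alpha})$ over all rules $\tilde\alpha\in\mathcal A$ that depend on $X_+'X_+$ and on the true parameters. These rules include every fixed choice that belongs to $\mathcal A$. Set $\gamma_T=\sigma^2(\log T)^3/T$. The following is our main result.

**Proposition 6.** *Under Assumptions 1–3, for $T\ge T_0$ and all $N$,*

$$\mathcal R(\hat y^F_{\hat\alpha})\le(1+CT^{-1/20})\,\mathcal R^*+C\big((\mathcal R^*)^{3/4}\gamma_T^{1/4}+\gamma_T\big).$$

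*In particular, $\limsup\mathcal R(\hat y^F_{\hat\alpha})/\mathcal R^*\le1$ along any sequence of such models with $T\to\infty$ and $\mathcal R^*/\gamma_T\to\infty$.*

**Remarks.**

1. The condition $\mathcal R^*/\gamma_T\to\infty$ is, up to the logarithm, the analogue of the condition in Li (1987). The remainder term covers the case in which it fails, such as a few strong factors. We have not optimized the exponents.

2. Proposition 6 does not follow from Proposition 3 and a uniform law of large numbers. The selected value depends on which observation is being forecast, so among nearly tied candidates it could favor those that forecast that observation badly. The main step of the proof shows that nearly tied candidates have nearly the same fitted values.

**Corollary 7.** *Let Assumptions 1 and 2 hold, and let $T\ge T_0$. Take the PC family with $0\le k\le\min(\mathrm{rank}\,X_+,n/2)$, and let $\hat k$ minimize (1). Then*

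$$\mathcal R^*\le C\inf_q\mathcal R(\hat y_q^P),\qquad 
\mathcal R(\hat y^F_{\hat k})\le C\Big(\inf_q\mathcal R(\hat y_q^P)+\gamma_T\Big),$$

*where the infimum is over all monotone filters. In the model of Proposition 5 with $\ell=\sqrt N$, $T\to\infty$ and $N/T^2\to\infty$, we have $\mathcal R^*=O(1/T)$ and $\mathcal R(\hat y_{\hat k}^F)=O((\log T)^3/T)$, while the infimum tends to one.*

The infimum includes optimally tuned plug-in Ridge, LF and PC. It does not include filters that depend on $y$, such as partial least squares, or filters with weights above one, such as Ridge with a negative penalty.

## 5 Conclusions

With i.i.d. Gaussian data, GCV evaluates the forecast whose components are extracted from a panel that includes the forecast origin. Under Assumptions 2 and 3 it also tunes that forecast optimally, apart from a logarithmic remainder. For PC, the resulting forecast matches every monotone plug-in method up to a constant and that remainder, and it can be much better.

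The proofs use rotation invariance across dates, so they do not cover serial dependence or heteroskedasticity. The caution raised by Giglio, Xiu and Zhang (2023) suggests that the size of the gain, at least, is sensitive to both.

## Appendix: Proofs

### A.1 Proof of Proposition 1

For Ridge, $R=\alpha(K_++\alpha I)^{-1}$. The partitioned inverse formula gives $-R_{21}/R_{22}=T^{-1}x_n'X'(K+\alpha I)^{-1}$, so the forecasts coincide.

Conversely, take $x_t=0$ for $t<T$ and $y_T=1$. Let the last $(2\times2)$ block $G$ of $K_+$ have eigenvalues $\lambda_1>\lambda_2>0$ and $G_{12}\ne0$. The corresponding block of $R$ is $r_2I+(r_1-r_2)(G-\lambda_2I)/(\lambda_1-\lambda_2)$. Equality of the forecasts, divided by $G_{12}$, reads

$$\frac{r_2-r_1}{(\lambda_1-\lambda_2)R_{22}}=\frac{q(G_{11})}{G_{11}}.$$

Let $G\to\mathrm{diag}(\lambda_1,\lambda_2)$ with its eigenvalues fixed. Then $R_{22}\to r_2$ and $G_{11}\to\lambda_1$. Rearranging gives $\lambda_1r_1/(1-r_1)=\lambda_2r_2/(1-r_2)$. Hence $\lambda(1-q(\lambda))/q(\lambda)$ is a positive constant, and $q$ is a Ridge filter. ∎

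### A.2 A Rotation Argument

From now on, $y$ and $\varepsilon$ denote $n$-vectors, and $K$ denotes $K_+$.

Let $U$ be a uniformly distributed $(n\times n)$ orthogonal matrix, independent of the data. Under Assumption 1, $(UX_+,U\varepsilon)$ has the same law as $(X_+,\varepsilon)$, and the rotation leaves $X_+'X_+$ unchanged. Computing a forecast on the rotated data amounts to replacing the last coordinate vector by $u$, the transposed last row of $U$.

We may therefore condition on $X_+$ and work in an eigenbasis of $K$. In this representation:

- $K=\mathrm{diag}(\lambda_j)$ and $\mu$ are fixed, and $y=\mu+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2I)$;
- $u$ is uniform on the unit sphere and independent of $\varepsilon$;
- the value to be forecast is $u'y$, and the estimation sample is the projection of the data on $u^\perp$.

Write $w_j=u_j^2$ and $\zeta=u'\varepsilon$. If $e$ is the forecast error, the excess risk is $E(e-\zeta)^2$. Almost surely, all $u_j\ne0$ and the positive $\lambda_j$ are distinct (Okamoto, 1973).

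Write $A=\mathrm{diag}(a_j)$ and $s=u'Au$. For the full-panel forecast, the definitions in Section 2 become

$$e=\frac{u'Ay}{s},\qquad T\cdot\mathrm{GCV}=\frac{T^2\,\|A(y-eu)\|^2}{(n-u'A^2u/s)^2}.\tag{A1}$$

Suppose that a forecast error has the form $e=\sum_ju_jc_jy_j$, where the $c_j$ do not depend on $\varepsilon$ and depend on $u$ only through $w$. Given $w$, the signs of the $u_j$ are independent and symmetric. Hence

$$E\big[(e-\zeta)^2\mid X_+\big]=E_w\sum_jw_j\big[c_j^2\mu_j^2+\sigma^2(1-c_j)^2\big].\tag{A2}$$

We also use the Gaussian tail bound combined with the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1). For $z\sim\mathcal N(0,I)$, a vector $b$, a symmetric matrix $H$ and $x\ge1$,

$$P\Big(|b'z+z'Hz-\mathrm{tr}\,H|>C\sqrt x\,(\|b\|+\|H\|_F)+Cx\|H\|\Big)\le Ce^{-x}.\tag{A3}$$

Finally, consider a monotone filter satisfying (3). The $a_j$ are nondecreasing in $j$, lie in $[0,C_0]$ and sum to $n$. So the last $\lceil n/(2C_0)\rceil$ of them are at least $1/2$. Let $s_0$ be half the sum of the corresponding $w_j$. Then $2s_0$ is a Beta variable whose parameters are proportional to $n$, and for $T\ge T_0$,

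$$s\ge s_0\ \text{ for all such filters},\qquad Es_0^{-8}\le C.\tag{A4}$$

### A.3 Proof of Proposition 2

Here $R$ is a projection of rank $m=n-k$. The vector $\bar u=Ru/\|Ru\|$ is uniform on the unit sphere of the range of $R$. It is independent of $\|Ru\|^2$, which is $\mathrm{Beta}(m/2,k/2)$, or equal to one if $k=0$. We have

$$e=\frac{\bar u'Ry}{\|Ru\|},\qquad \mathrm{RSS}_k=\|Ry\|^2-(\bar u'Ry)^2 .$$

Given $Ry$, the ratio $\sqrt{m-1}\,\bar u'Ry/\sqrt{\mathrm{RSS}_k}$ is therefore $t_{m-1}$. Also, $\|Ru\|^2$ represents $R_{22}=(1+\hat F_n'(\hat F'\hat F)^{-1}\hat F_n)^{-1}$. This proves the first claim.

Since $E\|Ru\|^{-2}=(n-2)/(m-2)$,

$$Ee^2=\frac{n-2}{m(m-2)}E\|Ry\|^2,\qquad E\,\mathrm{RSS}_k=\frac{m-1}{m}E\|Ry\|^2 .$$

The other two claims follow, using $E\|Ry\|^2=n\mathcal B_k+m\sigma^2$. ∎

### A.4 Proof of Proposition 3

Apply (A2) with $c_j=a_j/s$. The conditional risk equals

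$$\sum_ja_j^2\mu_j^2\,E\frac{w_j}{s^2}+\sigma^2\sum_{i<j}(a_i-a_j)^2\,E\frac{w_iw_j}{s^2}.$$

Let $V$ be either $nw_j$ or $n(n+2)w_iw_j$ with $i\ne j$. The moments of the Dirichlet distribution give $EV=1$ and $EV^4\le C$. They also give $E(Vs)=(n+2a_j)/(n+2)$ in the first case and $E(Vs)=(n+2a_i+2a_j)/(n+4)$ in the second. Both are $1+O(1/n)$.

Now use the identity

$$s^{-2}=1-2(s-1)+(s-1)^2(2s+1)s^{-2}.$$

Writing $u=z/\|z\|$, we have $s-1=-z'Bz/\|z\|^2$, with $\mathrm{tr}\,B=0$ and $\|B\|_F\le C\sqrt n$. Hence $E(s-1)^8\le Cn^{-4}$ by (A3). Hölder's inequality, the bound $s\le C_0$ and (A4) then give $E(Vs^{-2})=1+O(1/n)$. The result follows from $\sum_{i<j}(a_i-a_j)^2=n\|B\|_F^2$. ∎

### A.5 Proof of Proposition 4

*Step 1: the plug-in error.* In the representation of A.2, the pairs $(\kappa_i,f_i)$ are the eigenpairs with positive eigenvalue of the compression of $K$ to $u^\perp$. With $b_i=u'Kf_i$, we have $Kf_i=\kappa_if_i+b_iu$, that is,

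$$(\lambda_j-\kappa_i)f_{ij}=b_iu_j.$$

If $\kappa_i=\lambda_j$ for some $j$, then $b_i=0$. In that case $f_i$ is an eigenvector of $K$ for a simple eigenvalue and is orthogonal to $u$, which contradicts $u_j\ne0$. So Cauchy interlacing is strict: $\lambda_i>\kappa_i>\lambda_{i+1}$ for $i\le p$.

The forecast error is

$$e=\Big(u-\sum_iq(\kappa_i)\frac{b_i}{\kappa_i}f_i\Big)'y=\sum_ju_jc_jy_j,\qquad 
c_j=1-\sum_i\frac{q(\kappa_i)\,b_i^2}{\kappa_i(\lambda_j-\kappa_i)}.$$

Since $f_i\perp u$, we have $\sum_jw_jc_j=1$. Changing the signs of coordinates commutes with $K$, so $\kappa_i$ and $b_i^2$ depend on $u$ only through $w$. Thus (A2) applies.

*Step 2: plug-in PC.* Let $c^{(k)}_j$ be the coefficients with $k\le p$ components. By interlacing, $c_j^{(k)}\ge1$ for $j>k$. Together with (A2) and (2), this proves part (i).

Next, let $a=u-\sum_{i\le p}(b_i/\kappa_i)f_i$. Then $f_i'Ka=0$ for all $i$. Any vector $f$ in the null space of the compression has $f'Kf=0$, and hence $Kf=0$. So $Ka$ is orthogonal to $u^\perp$. It follows that $Ka=\tau u$, with $\tau=a'Ka\ge0$. In coordinates, $\lambda_jc_j^{(p)}=\tau$. Therefore, for $j\le k$,

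$$c_j^{(k)}=\frac{\tau}{\lambda_j}+\sum_{k<i\le p}\frac{b_i^2}{\kappa_i(\lambda_j-\kappa_i)},$$

which is nondecreasing in $j\le k$.

*Step 3: an inequality preserved by mixing.* We claim that, for every $l$,

$$\sum_{j\le l}w_jc_j\le c_l\sum_{j\le l}w_j.\tag{A5}$$

For $c^{(k)}$ and $l\le k$, this follows from the monotonicity just shown. For $l>k$, the left side equals $1-\sum_{j>l}w_jc_j^{(k)}\le\sum_{j\le l}w_j$, and $c_l^{(k)}\ge1$.

For a general monotone filter, $c$ is a convex combination of $c^{(0)},\dots,c^{(p)}$. Since (A5) is linear in $c$, it holds for this filter too. It also holds for monotone full-panel forecasts, because $c_j=a_j/s$ is then nondecreasing.

*Step 4: the lower bound.* Let $l$ be the largest index with $c_l\le1/2$, and let $l=0$ if there is none. By (A5) and the Cauchy–Schwarz inequality, $\sum_{j\le l}w_j(1-c_j)^2\ge\frac14\sum_{j\le l}w_j$. So the sum in (A2) is at least

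$$\frac14\min_l\Big(\sum_{j>l}w_j\mu_j^2+\sigma^2\sum_{j\le l}w_j\Big).\tag{A6}$$

Let $m^*=\min_l(\sum_{j>l}\mu_j^2+\sigma^2l)$, which we may assume to be positive. Let $l_0$ be the smallest $l\ge1$ with $\sigma^2l\ge\sum_{j>l}\mu_j^2$. Evaluating the objective at $l_0$ and at $l_0-1$ shows that

$$\sigma^2l_0\ge m^*/2,\qquad \sum_{j\ge l_0}\mu_j^2\ge m^*/2 .$$

In (A6), the first sum is at least $\sum_{j\ge l_0}w_j\mu_j^2$ if $l<l_0$. The second is at least $\sigma^2\sum_{j\le l_0}w_j$ if $l\ge l_0$. Hence there are probability vectors $\pi$ and $\pi'$, not depending on $w$, such that (A6) is at least

$$\frac{m^*}8\min\Big(\sum_i\pi_iw_i,\sum_j\pi_j'w_j\Big)\ge\frac{m^*}8\sum_{i,j}\pi_i\pi_j'\min(w_i,w_j).$$

For independent standard normal $z_1,z_2$, we have $nE\min(w_i,w_j)\ge E\min(z_1^2,z_2^2)=1-(E|z_1|)^2>8/23$. Since $Em^*=n\mathcal I$, part (ii) follows. ∎

### A.6 Proof of Proposition 5

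We work with the original data. After rotating the predictors, $\Sigma=\mathrm{diag}(1+\ell,1,\dots,1)$, and only the first entry of $\delta$ is nonzero. Also $\delta'\Sigma\delta=\ell/(1+\ell)$ and $1\le\sigma^2\le2$.

Write $X_+X_+'-(N-1)I=(1+\ell)zz'+W$, where $z\sim\mathcal N(0,I_n)$ and $W$ is an independent centered Wishart matrix. Then $\mu=\sqrt{\ell/(1+\ell)}\,z$, and $E\|W\|^2\le CnN$ (Vershynin, 2018, Theorem 4.6.1).

By the Davis–Kahan theorem (Yu, Wang and Samworth, 2015, Corollary 1), the sine of the angle between $z$ and the leading eigenvector is at most $2\|W\|/((1+\ell)\|z\|^2)$. Hence

$$n\mathcal B_1\le\frac{4E\|W\|^2}{(1+\ell)^2(n-2)}\le \frac{CN}{\ell^2},$$

and (2) gives the upper bound.

For the lower bound, $E(\hat\delta\mid X)=q(X'X/T)\delta$. By Jensen's inequality applied to the first coordinate,

$$\mathcal R(\hat y^P_q)\ge\frac{\ell}{1+\ell}\Big(1-E[q(X'X/T)]_{11}\Big)^2 .$$

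The matrix $q(X'X/T)$ is bounded above by the projection $X'(XX')^{-1}X$. The $(1,1)$ entry of this projection is at most $(1+\ell)\tilde z'V^{-1}\tilde z$, where $\tilde z\sim\mathcal N(0,I_T)$ and $V$ is an independent Wishart matrix with $N-1$ degrees of freedom. The mean of this bound is $(1+\ell)T/(N-T-2)$. ∎

### A.7 Proof of Proposition 6

Set $\sigma=1$ and $L=\log n$, and use the representation of A.2. Until the last paragraph, condition on an $X_+$ with $\|\mu\|^2\le2C_0n$. Then $\rho_\alpha\le Cn$ for every $\alpha$. Define

$$\rho^*=\inf_\alpha\rho_\alpha,\qquad D=\rho^*+L^3,\qquad \eta=n^{-1/8},$$

$$v_\alpha=A_\alpha y-\varepsilon=A_\alpha\mu-B_\alpha\varepsilon,\qquad g_\alpha=A_\alpha^2y-\varepsilon=A_\alpha v_\alpha-B_\alpha\varepsilon .$$

Let $H_\alpha=A_\alpha^2-I$. Then $\mathrm{tr}\,H_\alpha=\|B_\alpha\|_F^2$, $\|H_\alpha\|_F\le C\sqrt{\rho_\alpha}$ and $\|H_\alpha\|\le C$. Define also

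$$Q_\alpha(\varepsilon)=\|A_\alpha y\|^2-\|\varepsilon\|^2=\rho_\alpha+2\mu'A_\alpha^2\varepsilon+\chi_\alpha(\varepsilon),\qquad \chi_\alpha(z)=z'H_\alpha z-\mathrm{tr}\,H_\alpha .$$

*Step 1: a finite net.* Let $P_l(\alpha)=\sum_{j\le l}a_j(\alpha)$. Summing Assumption 3(ii) over $i\le l<j$ gives $P_l(\beta)\ge P_l(\alpha)$ for every $l$. Hence $\Phi=\sum_lP_l\in[0,n^2]$ satisfies

$$\|A_\alpha-A_\beta\|\le|\Phi(\alpha)-\Phi(\beta)|.$$

So there is a set $\mathcal A_0\subset\mathcal A$ with at most $n^4+1$ elements that approximates every $A_\alpha$ to within $n^{-2}$. It contains an element $\alpha^*$ with $\rho_{\alpha^*}\le\rho^*+C/n$. Let $\bar\alpha\in\mathcal A_0$ be the element approximating $\hat\alpha$.

*Step 2: two events.* For $\alpha,\beta\in\mathcal A_0$, let

$$S=S_{\alpha\beta}=\{j:a_j(\alpha)+a_j(\beta)<\eta\}.$$

As $\eta\le1/2$, we have $|S|\le4\rho_\alpha$ and $\sum_{j\in S}a_j(\alpha)^2\le\rho_\alpha$.

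By (A3) and a union bound, there is an event $\Omega_1$, depending only on $\varepsilon$ and of probability at least $1-Cn^{-4}$, with the following properties. On it, $\|\varepsilon\|^2\le2n$ and, for all $\alpha,\beta\in\mathcal A_0$,

$$|Q_\alpha-\rho_\alpha|+\big|\|v_\alpha\|^2-\rho_\alpha\big|\le C\sqrt{(\rho_\alpha+L)L},\qquad \|B_\alpha\varepsilon\|^2\le C(\rho_\alpha+L),\tag{A7}$$

$$\Big|\sum_{j\in S}a_j(\alpha)y_j\varepsilon_j\Big|\le4\eta\rho_\alpha+C\sqrt{(\rho_\alpha+L)L}.\tag{A8}$$

Now write $u=z/\|z\|$ and apply (A3) given $\varepsilon$. There is an event $\Omega_2$, of probability at least $1-Cn^{-4}$, on which

$$|u'b|\le C\sqrt{L/n}\,\|b\|,\qquad |u'B_\alpha u|\le CL\sqrt{\rho_\alpha}/n.\tag{A9}$$

Here $\alpha,\beta$ range over $\mathcal A_0$, and $b$ ranges over $\varepsilon$, the coordinate vectors, and the vectors $v_\alpha$, $g_\alpha$ and $v_\alpha-v_\beta$.

*Step 3: the selected value nearly minimizes $Q$.* Work on $\Omega_1\cap\Omega_2$. For $\alpha\in\mathcal A_0$, let $\nu_\alpha=\sqrt{(\rho_\alpha+L)/n}$, which is at most $C$. By (A7) and (A9),

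$$\zeta=O(\sqrt L),\qquad s=1+O(L\nu_\alpha/\sqrt n),\qquad \|B_\alpha u\|\le C\min(1,\sqrt L\,\nu_\alpha).$$

Thus $u'A_\alpha^2u=1+O(\sqrt L\,\nu_\alpha)$. Both $e_\alpha$ and $u'A_\alpha^2y$ equal $\zeta+O(\sqrt L\,\nu_\alpha)$. It follows that

$$\|A_\alpha(y-e_\alpha u)\|^2=\|A_\alpha y\|^2-2e_\alpha u'A_\alpha^2y+e_\alpha^2u'A_\alpha^2u=\|A_\alpha y\|^2-\zeta^2+O(L^{3/2}\nu_\alpha).$$

This quantity is $O(n)$, and $n-u'A_\alpha^2u/s=T+O(\sqrt L\,\nu_\alpha)$. So (A1) gives

$$T\cdot\mathrm{GCV}(\alpha)=Q_\alpha+\|\varepsilon\|^2-\zeta^2+O(L^{3/2}\nu_\alpha).\tag{A10}$$

We have $\|y\|^2\le Cn$, and $s$ is close to one at both $\bar\alpha$ and $\hat\alpha$. By (A1), replacing $\hat\alpha$ by $\bar\alpha$ therefore changes $e$ by $O(n^{-3/2})$ and $T\cdot\mathrm{GCV}$ by $O(1/n)$. Hence (A10) yields

$$Q_{\bar\alpha}\le Q_\beta+CL^{3/2}(\nu_{\bar\alpha}+\nu_\beta)\quad\text{for all }\beta\in\mathcal A_0 .$$

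Take $\beta=\alpha^*$, and use (A7) together with $L^{3/2}\nu_\alpha\le C\sqrt{(\rho_\alpha+L)L}$. This gives $\rho_{\bar\alpha}\le C_1D$ for a constant $C_1\ge2$.

Let $\mathcal A_1=\{\alpha\in\mathcal A_0:\rho_\alpha\le C_1D\}$, and let $\alpha^\circ$ minimize $Q_\alpha$ over $\mathcal A_1$. We have shown that, on $\Omega_1\cap\Omega_2$,

$$\bar\alpha\in\mathcal G:=\{\alpha\in\mathcal A_1:Q_\alpha\le Q_{\alpha^\circ}+\varpi\},\qquad \varpi=CL^{3/2}\sqrt{D/n}.$$

Neither $\alpha^\circ$ nor $\mathcal G$ depends on $u$.

*Step 4: near-minimizers have close gradients.* Let $\Gamma=\max_{\alpha\in\mathcal G}\|g_\alpha-g_{\alpha^\circ}\|$. We show that

$$E\Gamma\le CL^{3/2}n^{-1/4}\sqrt D.\tag{A11}$$

We perturb the noise while preserving its law, a device familiar from the study of near-optima of Gaussian fields (Chatterjee, 2014). Let $h$ be an independent copy of $\varepsilon$. Set $\theta=n^{-1/4}$, $c=\sqrt{1-\theta^2}$ and $\varepsilon_\pm=c\varepsilon\pm\theta h$. Direct expansion gives

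$$Q_\alpha(\varepsilon_\pm)-Q_\alpha(\varepsilon)\mp2\theta g_\alpha'h
=2(c-1)\big(\mu'A_\alpha^2\varepsilon\pm\theta\,\varepsilon'H_\alpha h\big)+\theta^2\big(\chi_\alpha(h)-\chi_\alpha(\varepsilon)\big).$$

Since $1-c\le\theta^2$, the right side is at most $\theta^2Y$ in absolute value, where

$$Y=\max_{\alpha\in\mathcal A_1}\big(2|\mu'A_\alpha^2\varepsilon|+2|\varepsilon'H_\alpha h|+|\chi_\alpha(h)|+|\chi_\alpha(\varepsilon)|\big).$$

By (A3) and a union bound, $EY\le C\sqrt{DL}$.

Let $\underline Q=\min_{\alpha\in\mathcal A_1}Q_\alpha$, and let $\alpha\in\mathcal G$ attain $\Gamma$. Of $\alpha$ and $\alpha^\circ$, use the one with the smaller value of $g'h$ to bound $\underline Q(\varepsilon_+)$, and the other to bound $\underline Q(\varepsilon_-)$. Then

$$\underline Q(\varepsilon_+)+\underline Q(\varepsilon_-)\le2\underline Q(\varepsilon)+\varpi-2\theta\,|(g_\alpha-g_{\alpha^\circ})'h|+2\theta^2Y .$$

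The vectors $\varepsilon_+$, $\varepsilon_-$ and $\varepsilon$ have the same law, and $h$ is independent of $g_\alpha-g_{\alpha^\circ}$. Taking expectations gives

$$2\theta\sqrt{2/\pi}\;E\Gamma\le\varpi+C\theta^2\sqrt{DL},$$

which implies (A11).

*Step 5: near-minimizers have close fits.* Let $\Delta=\max_{\alpha\in\mathcal G}\|v_\alpha-v_{\alpha^\circ}\|$. We show that, on $\Omega_1$,

$$\Delta^2\le C\,\Xi,\qquad \Xi:=\sqrt D\,\Gamma/\eta+\eta D+\sqrt{DL}.\tag{A12}$$

Take a pair consisting of $\alpha^\circ$ and an element of $\mathcal G$, and label it $\alpha,\beta$ as in Assumption 3(ii). Let $S=S_{\alpha\beta}$, and write $\|\cdot\|_S$ for the norm over the coordinates in $S$. By (A7) and $\varpi\le C\sqrt{DL}$,

$$\|v_\alpha\|+\|v_\beta\|\le C\sqrt D,\qquad \big|\|v_\alpha\|^2-\|v_\beta\|^2\big|\le C\sqrt{DL}.$$

Outside $S$, we have $|a_j(\alpha)-a_j(\beta)|\le|a_j(\alpha)^2-a_j(\beta)^2|/\eta$. Thus $\|v_\alpha-v_\beta\|_{S^c}\le\Gamma/\eta$. Combining this with the last display,

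$$\|v_\alpha-v_\beta\|_{S^c}^2\le C\Xi,\qquad \big|\|v_\alpha\|_{S^c}^2-\|v_\beta\|^2_{S^c}\big|\le C\Xi,\qquad \big|\|v_\alpha\|_S^2-\|v_\beta\|_S^2\big|\le C\Xi .$$

On $S$, we have $\|v_\alpha\|_S^2=\|A_\alpha y\|_S^2-2\sum_{j\in S}a_j(\alpha)y_j\varepsilon_j+\|\varepsilon\|_S^2$, and similarly for $\beta$. So (A8) gives

$$\big|\|A_\alpha y\|_S^2-\|A_\beta y\|_S^2\big|\le C\Xi,\qquad \|A_\alpha y\|_S^2\le CD.$$

The $a_j$ are nondecreasing in $j$, so $S$ is an initial segment of indices. Fix $i\in S$ and sum Assumption 3(ii) over $j\notin S$. For both filters, $\sum_{j\notin S}a_j$ lies in $[(1-\eta)n,n]$. This gives $a_i(\beta)\ge(1-\eta)a_i(\alpha)$, and hence

$$\big(a_i(\beta)-a_i(\alpha)\big)^2\le a_i(\beta)^2-a_i(\alpha)^2+2\eta\,a_i(\alpha)^2 .$$

Multiplying by $y_i^2$ and summing over $S$ yields $\|v_\alpha-v_\beta\|_S^2\le C\Xi$. This proves (A12).

By (A11) and (A12),

$$L\,E(\Delta^21_{\Omega_1})\le CD\omega^2,\qquad \omega:=L^{5/4}n^{-1/16}+(L^3/D)^{1/4}\le C.$$

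*Step 6: conclusion.* We have the identity $e_\alpha-\zeta=(u'v_\alpha+\zeta\,u'B_\alpha u)/s$. On $\Omega_1\cap\Omega_2$, (A9) and Step 3 therefore give

$$|e_{\hat\alpha}-\zeta|\le\Big(1+\frac{CL}{\sqrt n}\Big)\Big(|u'v_{\alpha^\circ}|+C\sqrt{L/n}\,\Delta\Big)+\frac{CL^{3/2}\sqrt D}{n}.$$

On $\Omega_1$, (A7) and $Q_{\alpha^\circ}\le Q_{\alpha^*}$ give $\|v_{\alpha^\circ}\|^2\le\rho^*+C\sqrt{DL}$. Since $u$ is independent of $\varepsilon$,

$$nE\big[(u'v_{\alpha^\circ})^21_{\Omega_1}\big]\le\rho^*+C\sqrt{DL}.$$

Minkowski's inequality now gives

$$nE\big[(e_{\hat\alpha}-\zeta)^21_{\Omega_1\cap\Omega_2}\big]\le\big(\sqrt{\rho^*}+C\omega\sqrt D\big)^2\le\rho^*+Cn^{-1/20}D+CD^{3/4}L^{3/4}.$$

Finally, remove the conditioning. By Assumption 2, $\|\mu\|^2>2C_0n$ has exponentially small probability. So all the excluded events have total probability at most $Cn^{-4}$. By (A1) and (A4), $|e_{\hat\alpha}|\le\sqrt{C_0/s_0}\,\|y\|$, and hence $E(e_{\hat\alpha}-\zeta)^4\le Cn^2$. By the Cauchy–Schwarz inequality, the excluded events contribute at most $C/n$ to the risk. Averaging over $X_+$ and applying Jensen's inequality,

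$$n\mathcal R(\hat y^F_{\hat\alpha})\le(1+Cn^{-1/20})E\rho^*+C(E\rho^*)^{3/4}L^{3/4}+CL^3 .$$

Proposition 3 gives $E\rho^*/n\le(1+C/n)\mathcal R^*$, which completes the proof. ∎

### A.8 Proof of Corollary 7

Set $\sigma=1$, and let $m^*$ be as in A.5. The family satisfies Assumption 3. For $k\le n/2$,

$$\rho_k=\Big(\frac n{n-k}\Big)^2\sum_{j>k}\mu_j^2+\frac{nk}{n-k}\le4\Big(\sum_{j>k}\mu_j^2+k\Big).$$

The index attaining $m^*$ is at most $m^*$. It is also at most $\mathrm{rank}\,X_+$, since $\mu_j=0$ beyond the rank. So $\rho^*\le4m^*$ if $m^*\le n/2$. Otherwise we use $\rho^*\le\rho_0=\|\mu\|^2$.

Now $\|\mu\|^2=(\delta'\Sigma\delta)Z$ with $Z\sim\chi^2_n$. By Assumption 2, in all cases,

$$\rho^*\le4C_0m^*+(\delta'\Sigma\delta)\,Z\,1\{Z>2n\}.$$

The last term has mean at most $C\,\delta'\Sigma\delta$. On the other hand, $Em^*\ge E\min(\|\mu\|^2,1)\ge\delta'\Sigma\delta/C$. Hence $E\rho^*\le C\,Em^*=Cn\mathcal I$.

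Propositions 3 and 4(ii) give the first inequality, and Proposition 6 gives the second. The final statement follows from Propositions 5 and 6, because the filter $q=0$ has risk $\ell/(1+\ell)<1$. ∎
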